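# Optimization Guarantees for Model-based Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based algorithm configurators fit a forest of regression trees to past runs and use it to choose the next parameters. Recent work bounds their generalization error, but leaves open why they find good parameters at all. We prove that a forest-based configurator finds a nearly optimal configuration with polynomially many runs on unimodal landscapes, the shape reported by empirical studies. The landscape may have discontinuities, interactions of any order, and many irrelevant parameters. On additive convex landscapes with $s$ relevant parameters, the configurator needs $\tilde O(s^2/\varepsilon^2)$ runs, which is optimal among all configurators. Random search needs $\exp(\Omega(s))$. The mechanism is that a significant least-squares split acts as a cutting plane: its better side contains the optimum. The configurator keeps its old trees, and we show that sampling from a small forest of balanced trees takes exponential time. To our knowledge, this is the first polynomial optimization guarantee for a configurator driven by CART trees.

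## 1 Introduction

The running time of a SAT or integer programming solver can change by orders of magnitude with its parameters. *Algorithm configuration* (AC) is the task of choosing them automatically. Given a distribution of problem instances, a configurator runs the solver under different settings $\theta\in[0,1]^n$ and looks for one with small expected loss $l(\theta)$. Runs are expensive, so their number is the main cost.

Model-based configurators such as SMAC [2] fit a random forest to the observed runs and evaluate the settings that the forest finds promising. The trees are built by the least-squares rule of CART [3]. Chen, Yao and Yin [1] bounded the gap between the training and test losses of such a configurator. A small gap does not imply a small loss, and they left the optimization question open, expecting that it may require assumptions on the landscape:

*Why should a forest fitted to a modest number of runs lead to nearly optimal parameters, when these occupy an exponentially small part of the space?*

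Accurate prediction is an unlikely explanation. Honest regression trees need a sample size exponential in the number of relevant variables to predict even an additive function [20].

Experiments suggest what to assume. Pushak and Hoos found that the response of a solver to a single parameter is usually unimodal and often convex [4]. In a later study of machine learning pipelines, they found that optimizing each parameter separately often suffices [5]. We show that on landscapes of this kind, a forest can optimize without having to predict well.

### 1.1 Limitations of previous work

**Generalization guarantees** [1, 30] compare training and test performance. They do not bound the number of runs needed to reach a good configuration.

**Optimization guarantees** have been proved for other methods.

- Configurators with worst-case guarantees [6, 7] compete with a finite or randomly sampled pool of settings. Even on a linear landscape, a random pool must be exponentially large to contain a good one.
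- Hierarchical bandit algorithms [8, 9] use trees with geometric splitting rules. Their bounds contain factors exponential in the dimension.
- Polynomial bounds are known for purpose-built algorithms on jointly convex functions [10, 11] and for Gaussian processes with a known additive structure [12]. Unimodality has also been exploited by local and coordinate search [13, 14].
- Shrinking the search region with a fitted model is an established heuristic [15, 16]. Its analyses for classifiers [17, 18] assume conditions on how well the classifiers learn the sublevel sets.

The **statistical theory of CART** [19, 23, 24] concerns prediction from independent samples. None of these results shows that the splitting rule used in practical configurators leads to the optimum.

Table 1: Optimization guarantees for AC. The constants $\kappa$ and $\gamma$ are defined in Section 2.2.

| Reference | Search method | Landscape | Runs |
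|---|---|---|---|
| Chen et al. [1] | Forest | Any | No guarantee |
| [6, 7] | Random pool | Any | Exponential in $s$ in general |
| [8, 9] | Geometric partitions | Smooth near the optima | Exponential in the dimension |
| [10, 11] | Purpose-built | Jointly convex | $\tilde O(\mathrm{poly}(n)/\varepsilon^2)$ |
| **Theorem 5(a)** | CART forest | Single basin, piecewise constant | $\tilde O(\kappa^2s^4/(\gamma^3\varepsilon^2))$ |
| **Theorem 5(a)** | CART forest | Convex responses, weakly coupled | $\tilde O(\kappa^2s^4/\varepsilon^2)$ |
| **Theorem 5(b)** | CART forest | Additive convex | $\tilde O(s^2/\varepsilon^2)$, **optimal** |

### 1.2 Our contributions

**Main results.** A landscape has a *single basin* if moving any one parameter toward its optimal value never increases the loss.

**Theorem 1** (Informal version of Theorems 5 and 8). *Suppose that $s$ of the $n$ parameters affect the loss.*

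1. *On a single-basin landscape, a forest-based configurator finds an $\varepsilon$-optimal configuration with $\tilde O(s^4/\varepsilon^2)$ runs, up to polynomial factors that measure interactions and the width of the optimum. The dependence on $n$ is logarithmic. This holds for any number of new trees per round and any rule for choosing the split parameters.*
2. *On additive convex landscapes, $\tilde O(s^2/\varepsilon^2)$ runs suffice when each round adds enough trees. Every configurator needs $\Omega(s^2/\varepsilon^2)$.*
3. *A configurator that samples from the cells of only $Q$ balanced trees needs $\exp(\Omega(s/Q))$ runs.*

With the usual greedy choice of the split parameter, the guarantee extends to convex responses whose best value moves with the other parameters. Our configurator differs from SMAC in several ways, which Section 3.1 lists.

**Our techniques.** The child of a split with the better average need not contain the optimum. Consider the convex function $\max\{1-4x,\,(x-\frac14)/10\}$ on $[0,1]$. For any threshold $c\ge\frac12$, the left mean is at least $1/8$ and the right mean is at most $3/40$. The better child is therefore the right one, although all its points are $1/40$-suboptimal. Midpoint thresholds fail here, and uniformly random thresholds fail at least half the time.

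A least-squares threshold behaves differently. Every block of points next to the cut on the worse side has an average at least halfway between the two child means. Otherwise, moving the block across would improve the fit. On a unimodal response, such a block cannot lie at or beyond the bottom of the valley. We make this argument hold with noise, at every node, and for main effects of functions of many variables. A volume argument then bounds the number of rounds.

The exchange argument for least-squares grouping is classical [21], as is its population form for split points [22]. Inequalities between variance and split gain similar to our Lemma 11(c) appear in [23, 24]. The $\Omega(s^2/\varepsilon^2)$ bound is a standard argument [25]. What is new is the cutting-plane property and the optimization guarantees that follow from it.

### 1.3 Organization

Section 2 formulates the problem and defines the landscapes. Section 3 describes the configurator and states the results. Section 4 discusses what remains open. Appendix A contains technical lemmas, Appendix B proves the main theorem, and Appendix C contains the remaining proofs.

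## 2 Preliminaries

### 2.1 Problem formulation

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides factors polylogarithmic in all the parameters of a statement. The configuration $\theta^{i\leftarrow x}$ is $\theta$ with its $i$-th entry replaced by $x$. A *box* is a product of $n$ subintervals of $[0,1]$ of positive length. The average of a function $f$ over a box $C$ is $\bar f(C)$. All functions are measurable.

**Formulation of algorithm configuration.** As in [1], $u(\theta,I,\xi)\in[0,1]$ is the loss of configuration $\theta$ on instance $I$ with seed $\xi$, and
$$l(\theta)=\mathbb E_{I\sim\mathcal D,\,\xi}[u(\theta,I,\xi)].$$
A *run* at $\theta$ draws $(I,\xi)$ independently and reveals $y=u(\theta,I,\xi)$. If $\mathcal D$ is uniform on a training set, minimizing $l$ is the empirical risk minimization problem raised in [1]. If $\mathcal D$ is the application distribution, our bounds apply directly to the test loss. We assume nothing about the landscapes of individual instances.

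### 2.2 Landscapes

We assume that $l$ equals, or is uniformly close to, a function $f:[0,1]^n\to[0,1]$ that depends only on an unknown set $S$ of $s\ge1$ parameters. Let $\theta^*$ be a global minimizer of $f$, and let $f^*=f(\theta^*)$.

A *response* of parameter $i$ is a function $x\mapsto f(\theta^{i\leftarrow x})$. For a box $C$, define
$$h_{i,C}(x)=\mathbb E_{\theta\sim\mathrm{Unif}(C)}f(\theta^{i\leftarrow x}),\qquad e_i(C)=\bar f(C)-h_{i,C}(\theta_i^*).$$
Thus $h_{i,C}$ is the *main effect* of parameter $i$, and $e_i(C)$ is the average improvement from correcting this parameter alone.

**Definition 2** (Landscape classes). The function $f$ has a *single basin* if every response of every parameter $i$ is non-increasing on $[0,\theta_i^*]$ and non-decreasing on $[\theta_i^*,1]$. We consider three classes.

- **(L1)** $f$ has a single basin and a *resolution* $\gamma:(0,\infty)\to(0,\frac12]$. This means that $f(\theta^{i\leftarrow x})\le f(\theta^{i\leftarrow\theta_i^*})+z$ for all $\theta$ and $i$ whenever $|x-\theta_i^*|<\gamma(z)$.
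- **(L2)** $f$ has a single basin and all its responses are convex.
- **(L3)** All responses are convex, and $f$ is *weakly coupled*: for every box $C\ni\theta^*$ and every $i$,
$$h_{i,C}(\theta^*_i)-\inf_x h_{i,C}(x)\le\tfrac1{60}\max_j e_j(C).$$

For densities, the analogue of a single basin is called orthounimodality [26]. Class (L1) permits arbitrary jumps away from the values $\theta_i^*$. If the responses are piecewise constant, with no breakpoint within distance $\gamma$ of $\theta^*_i$, the resolution is the constant $\gamma$. If they are $L$-Lipschitz, we can take $\gamma(z)=\min\{\frac12,z/L\}$. Class (L3) lets the best value of a parameter depend on the others.

One more quantity is needed. A function that equals $1$ outside a hidden cube of side $2\gamma$, and $0$ inside it, has a single basin. Finding the cube takes about $(2\gamma)^{-s}$ runs. The following analogue of the submodularity ratio [29] measures how far $f$ is from such a needle.

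**Definition 3** (Interaction ratio). The function $f$ has *interaction ratio* $\kappa\ge1$ if every box $C\ni\theta^*$ satisfies
$$\bar f(C)-f^*\le\kappa\sum_{i\in S}e_i(C).$$

**Proposition 4.**

1. *Sums of unimodal functions $f_i(\theta_i)$, and products of nonnegative ones, have $\kappa=1$.*
2. *Every jointly convex single-basin function has $\kappa=4s$.*
3. *Let $f(\theta)=1-j/s$, where $j\le s$ is the largest number such that $\theta_1,\dots,\theta_j$ all lie in prescribed intervals. This landscape, in which each parameter matters only once its predecessors are right, has a single basin and $\kappa=s$.*
4. *Let $f(\theta)=f^*+\sum_{i,j\in S}A_{ij}(\theta_i-\theta_i^*)(\theta_j-\theta_j^*)$, where $A$ is symmetric, $A_{ii}>0$, and $\sum_{j\ne i}|A_{ij}|/\sqrt{A_{ii}A_{jj}}\le\frac1{10}$ for all $i$. Then $f$ is in (L3) and has $\kappa=2$.*

Here and below, *unimodal* means non-increasing up to a minimizer and non-decreasing after it.

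## 3 Optimization Guarantees

### 3.1 Model-based algorithm configuration

**Algorithm 1.** A model-based configurator with an incrementally grown forest.

> **Input:** The number of rounds $T$, the number $Q$ of new trees per round, the bag size $N$, and a threshold $\lambda$.
>
> 1. Start with an empty forest and $B_1=[0,1]^n$.
> 2. For $t=1,\dots,T$:
>    - Draw $2N$ configurations independently and uniformly from $B_t$, and run each once.
>    - Add $Q$ trees to the forest, each fitted to a random bag of $N$ of these runs.
>    - Let $B_{t+1}$ be the set of minimizers, over $[0,1]^n$, of the mean prediction of the forest.
> 3. Let $\hat t$ be the round with the smallest average observed loss. Return a uniform point $\tilde\theta$ of $B_{\hat t}$.

**Surrogate models.** Let $\hat P(C)$ be the fraction of a tree's bag that lies in $C$, and let $\bar y(C)$ be the average loss of these runs. Splitting a node $C$ into $A$ and $A'$ has *gain*
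$$\hat G=\frac{\hat P(A)\hat P(A')}{\hat P(C)}\big(\bar y(A)-\bar y(A')\big)^2.$$
This is the decrease in squared error divided by $N$. The *CART split* of a parameter uses a threshold of maximum gain, placed anywhere strictly between the two adjacent data values.

The split is *significant* if $\hat G\ge k\lambda$, where $k$ counts the distinct parameters used on the path from the root, including the new one. At each node, the tree performs one of the significant CART splits and continues in the child with the smaller mean. The other child becomes a leaf. The tree stops at its *terminal leaf*, where no parameter has a significant split. Each leaf predicts its mean $\bar y$.

The choice among significant splits is arbitrary. For example, the tree may take the best in a random subset of parameters, drawing again if that subset has none. We call the choice *greedy* if it always takes the largest gain.

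**Acquisition functions.** At constant predictive variance, expected improvement (EI) is strictly decreasing in the predicted mean. In that case $B_t$ is the set of maximizers of EI. The uniform distribution on $B_t$ is then the limit, as $\tau\to0$, of the density proportional to $\exp(\mathsf{EI}/\tau)$ used in [1].

**Differences from practical configurators.** SMAC rebuilds complete trees on all its data, lets the variance between trees influence EI, and maximizes EI by local search. Algorithm 1 keeps its old trees, fits new ones to the latest batch, and grows them only along the better child. It tests splits for significance and uses only the predicted mean. Its splitting rule and leaf predictions are the usual ones. It is not given $S$, and it performs no line search or test of unimodality.

### 3.2 The main theorem

Fix $\varepsilon,\delta\in(0,1)$. The theorem specifies $\lambda$ in terms of $\gamma_1$, and the other constants are as follows.

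- In class (L1), let $\gamma_1=\gamma(\varepsilon/(8\kappa s))$, $\gamma_0=\gamma(\sqrt\lambda/10)$ and $w=\gamma_0/2$.
- In classes (L2) and (L3), let $\gamma_0=\gamma_1=1$ and $w=\sqrt\lambda/10$.

Put $a=10^{-6}\gamma_0\lambda$, and let $N$ be the smallest integer with $N\ge16\log(16nNQT/\delta)/a$.

**Theorem 5.** *Suppose that $\|l-f\|_\infty\le\sqrt a$. In each of the following cases, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathbb E_{\tilde\theta\sim\mathrm{Unif}(B_{\hat t})}\,l(\tilde\theta)\le\inf_\theta l(\theta)+\varepsilon.$$

**(a)** *The function $f$ has interaction ratio $\kappa$. It is in (L1) or (L2), or it is in (L3) and splits are chosen greedily. Take any $Q\ge1$ and*
$$\lambda=\frac{\gamma_1^2\varepsilon^2}{10^4\kappa^2s^3},\qquad T=\lceil s\log_2(1/w)\rceil+2.$$
*The number of runs is*
$$\tilde O\!\left(\frac{\kappa^2s^4}{\gamma_0\gamma_1^2\,\varepsilon^2}\right).$$

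**(b)** *The function $f$ is additive and in (L1) or (L2), so $\kappa=1$. In every round, each parameter has a tree that splits on it at the root whenever that split is significant. Take*
$$\lambda=\frac{\gamma_1^2\varepsilon^2}{10^4s^2},\qquad T=\Big\lceil25\Big(\frac{37}{\gamma_1^{2}}+2\log\frac1\lambda\Big)\log\frac1{w\lambda}\Big\rceil+2.$$
*The number of runs is $\tilde O(s^2/(\gamma_0\gamma_1^4\varepsilon^2))$. For convex responses, this is $\tilde O(s^2/\varepsilon^2)$.*

**Remark 6.**

- The hyperparameters need only upper bounds on $s$ and $\kappa$ and a lower bound on the resolution. We have not optimized the numerical constants.
- The condition on the roots in (b) can be met with $Q=n$. If each tree first tries a uniformly random parameter, it holds with probability $1-\delta$ once $Q\ge n\log(nT/\delta)$. The number of runs depends only logarithmically on $Q$.
- The forest is useful in (b) because its trees cut all the parameters using the same runs.
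- An inverse-polynomial temperature $\tau$ can replace the limit $\tau\to0$ (Appendix C.2).

The next corollary removes the assumption of constant predictive variance for a surrogate that is a single online tree, in the style of [28].

**Corollary 7.** *Let $Q=1$, and attach each new tree to the terminal leaf of the previous one, so that the surrogate is one regression tree. Draw each batch uniformly from the maximizers of EI, where the predictive variance is the between-tree variance bounded below by any positive constant, as in [1]. Then Theorem 5(a) holds unchanged.*

Finally, the rate in (b) cannot be improved, and a small shallow forest cannot replace the accumulated one. A *cell* of a forest is an intersection of leaves, one from each tree.

**Theorem 8** (Lower bounds).

**(a)** *Let $\varepsilon\le1/16$. Every configurator that makes at most $s^2/(700\varepsilon^2)$ runs has expected excess loss at least $2\varepsilon$ on some linear landscape with $s$ relevant parameters.*

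**(b)** *Let $l(\theta)=\frac1s\sum_{i\le s}\theta_i$. Suppose that each of $M$ proposals is drawn from a density that is constant on the cells of a forest on $[0,1]^n$. The forest may depend arbitrarily on the past, but has $Q$ trees of depth at most $d$, where $Qd\le s/4$. With probability at least $1-Me^{-s/32}$, every proposal has excess loss above $1/4$.*

Part (b) covers random search, and exact sampling from $\exp(\mathsf{EI}/\tau)$ at any temperature and with any variance estimate. If every split leaves an $\alpha$ fraction of the node's runs on each side, then $d\le\alpha^{-1}\log M$. Such a configurator therefore needs $\exp(\Omega(\alpha s/Q))$ runs. The bound does not cover local search started at earlier configurations, which retains information outside the forest.

*Proof sketch of Theorem 5.* The full proof is in Appendix B and has four steps.

**Step 1: Accuracy of node means.** A relative deviation bound controls the means of all boxes that restrict $k$ parameters. The threshold $k\lambda$ makes the contrast of a significant split much larger than these errors.

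**Step 2: Splits are cutting planes.** Main effects inherit unimodality and convexity from the responses. If a split cut into a small core around $\theta^*$, a slab next to the cut on the worse side would have a low mean. This contradicts the optimality of the threshold. Hence the sets $B_t$ are nested boxes that contain the core.

**Step 3: Progress.** The volume of $B_t$ can halve only $s\log_2(1/w)$ times. When it fails to halve, a terminal leaf holds a large share of the data and still has no significant split. All its main effects are then nearly flat, so it is nearly optimal. In the additive case, we instead contract the variance of each main effect separately.

**Step 4: Selecting the output.** The batch averages identify a round that is almost as good as the best one. □

## 4 Conclusion and Future Research

A least-squares split keeps the optimum of a unimodal landscape on its better side. As a result, an incrementally grown forest optimizes with polynomially many runs, and with the optimal number on additive convex landscapes. This answers the optimization question of [1] for these landscapes and this configurator.

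We have not proved a guarantee for SMAC as implemented. That would require handling trees rebuilt on the whole adaptive history, the variance term of EI for several trees, and local search from earlier configurations. We also do not know whether the factor $s^4$ in Theorem 5(a) can be reduced to $s^2$. Strongly coupled valleys and landscapes with several basins remain open.

## References

[1] Z. Chen, H. Yao, and X. Yin. Generalization bounds for model-based algorithm configuration. *NeurIPS*, 2025.

[2] F. Hutter, H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. *LION*, 2011.

[3] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[4] Y. Pushak and H. Hoos. Algorithm configuration landscapes: More benign than expected? *PPSN*, 2018.

[5] Y. Pushak and H. Hoos. AutoML loss landscapes. *ACM Transactions on Evolutionary Learning and Optimization*, 2022.

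[6] R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. *IJCAI*, 2017.

[7] G. Weisz, A. György, and C. Szepesvári. LeapsAndBounds: A method for approximately optimal algorithm configuration. *ICML*, 2018.

[8] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[9] A. Bull. Adaptive-treed bandits. *Bernoulli*, 2015.

[10] A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.

[11] A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672, 2024.

[12] K. Kandasamy, J. Schneider, and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.

[13] G. Hall, P. Oliveto, and D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. *GECCO*, 2019.

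[14] Y. Pushak and H. Hoos. Golden parameter search: Exploiting structure to quickly configure parameters in parallel. *GECCO*, 2020.

[15] J. Friedman and N. Fisher. Bump hunting in high-dimensional data. *Statistics and Computing*, 1999.

[16] D. Deng and M. Lindauer. Searching in the forest for local Bayesian optimization. arXiv:2111.05834, 2021.

[17] Y. Yu, H. Qian, and Y.-Q. Hu. Derivative-free optimization via classification. *AAAI*, 2016.

[18] T. Hashimoto, S. Yadlowsky, and J. Duchi. Derivative free optimization via repeated classification. *AISTATS*, 2018.

[19] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 2015.

[20] Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. arXiv:2110.09626, 2021.

[21] W. D. Fisher. On grouping for maximum homogeneity. *Journal of the American Statistical Association*, 1958.

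[22] M. Banerjee and I. McKeague. Confidence sets for split points in decision trees. *Annals of Statistics*, 2007.

[23] J. Klusowski. Sparse learning with CART. *NeurIPS*, 2020.

[24] R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*, 2023.

[25] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[26] S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[27] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[28] P. Domingos and G. Hulten. Mining high-speed data streams. *KDD*, 2000.

[29] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

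[30] M.-F. Balcan. Data-driven algorithm design. arXiv:2011.07177, 2020.

## A Technical Lemmas

### A.1 Least-squares splits

**Lemma 9** (Exchange). *Let a CART split have children $K$ and $W$ with $\bar y(K)<\bar y(W)$. Let $Z\subseteq W$ be a slab adjacent to the cut that contains a data point. Then*
$$\bar y(Z)\ge\tfrac12\big(\bar y(K)+\bar y(W)\big).$$

*Proof.* Moving the points of $Z$ to $K$ gives another threshold partition on the same parameter, or the trivial partition. Neither has a smaller squared error. This remains true if the new parts keep the old predictions $\bar y(K)$ and $\bar y(W)$. Hence
$$0\le\sum_{j:\,\theta_j\in Z}\big[(y_j-\bar y(K))^2-(y_j-\bar y(W))^2\big]=(\bar y(W)-\bar y(K))\sum_{j:\,\theta_j\in Z}\big(2y_j-\bar y(K)-\bar y(W)\big),$$
where $j$ indexes the runs. □

### A.2 Relative deviations

**Theorem 10** (Vapnik and Chervonenkis; see [27, Theorem 5.1]). *Let $\hat P$ be the empirical measure of $N$ independent draws from $P$. Let $\mathcal A$ be a class of sets that induces at most $\Pi$ subsets on any $2N$ points. With probability at least $1-8\Pi e^{-Nx^2/4}$, every $A\in\mathcal A$ satisfies*
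$$|\hat P(A)-P(A)|\le x\sqrt{\max\{P(A),\hat P(A)\}}.$$

### A.3 Functions of one parameter

Let $h:[0,1]\to[0,1]$ have mean $\mu$ and variance $v$ under the uniform distribution on an interval $J$. For a threshold $c$ inside $J$, let $p(c)$ be the fraction of $J$ to its left. Put
$$H(c)=\frac1{|J|}\int_{J\cap[0,c]}(h-\mu),\qquad g=\sup_c\frac{H(c)^2}{p(c)(1-p(c))}.$$
The ratio equals $p(1-p)$ times the squared difference between the means of the two sides. Thus $g$ is the largest variance that one split explains, and $g\le v$. Since $|H|\le\sqrt g/2$, every subinterval $J'\subseteq J$ satisfies
$$\frac1{|J|}\int_{J'}(\mu-h)\le\sqrt g.\tag{1}$$

**Lemma 11.** *Let $x_0\in J$.*

*(a) If $h\le h(x_0)+z$ at all points within distance less than $\gamma\le1$ of $x_0$, then $\mu-h(x_0)\le z+\sqrt g/\gamma$.*

*(b) If $h$ is convex, then $\mu-h(x_0)\le4\sqrt g$.*

*(c) If $h$ is unimodal with minimizer $x_0$ and $g>0$, then $v\le g\,(1+2\log(1/g))+(\mu-h(x_0))^2$.*

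*Proof.* (a) The interval $J'=J\cap(x_0-\gamma,x_0+\gamma)$ either equals $J$ or has length at least $\gamma$. So $|J'|\ge\gamma|J|$, and (1) gives the claim.

(b) The interval $J'=(x_0+J)/2$ is half of $J$. By convexity, the mean of $h$ on it is at most $(h(x_0)+\mu)/2$. Apply (1).

(c) For $r>0$, the set $\{x\in J:h(x)>\mu+r\}$ is the union of an initial and a final segment of $J$. If either has relative length $p$, then $(rp)^2\le gp$ by the definition of $g$. The set therefore has relative length at most $2g/r^2$. The mean of $(h-\mu)_+^2$ is then at most
$$\int_0^{\sqrt g}2r\,dr+\int_{\sqrt g}^1\frac{4g}{r}\,dr=g+2g\log(1/g).$$
The negative part of $h-\mu$ is at most $\mu-h(x_0)$ everywhere. □

**Lemma 12.** *Let $h$ be unimodal with minimizer $x_0$. Suppose two subintervals of $J$ contain $x_0$, overlap in positive length, and each has mean at most $\mu$. Then their intersection has mean at most $\mu$.*

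*Proof.* The claim is clear if the intervals are nested. Otherwise write them as $[\alpha,\beta]$ and $[\alpha',\beta']$ with $\alpha\le\alpha'\le x_0\le\beta\le\beta'$. We know that $H(\beta)\le H(\alpha)$ and $H(\beta')\le H(\alpha')$, and we need $H(\beta)\le H(\alpha')$.

If $h(\alpha')\ge\mu$, then $h\ge\mu$ on $[\alpha,\alpha']$, so $H(\alpha')\ge H(\alpha)\ge H(\beta)$. If $h(\beta)\ge\mu$, then $h\ge\mu$ on $[\beta,\beta']$, so $H(\beta)\le H(\beta')\le H(\alpha')$. In the remaining case, $h<\mu$ throughout $[\alpha',\beta]$. □

## B Proof of Theorem 5

### B.1 Step 0: Notation

Fix a round $t$ and one of its trees. Given the past, the tree's bag consists of $N$ independent pairs $(\theta,y)$. Their law $P$ has $\theta$ uniform on $B_t$ and $\mathbb E[y\mid\theta]=l(\theta)$. Within round $t$, we write $\bar f(C)$, $h_{i,C}$ and $e_i(C)$ for the corresponding quantities on $C\cap B_t$.

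Let $\mathcal C_k$ be the family of boxes that restrict at most $k$ parameters, and let $\bar P(C)=\max\{P(C),\hat P(C)\}$. The *population gain* $G$ of a split is defined like $\hat G$, with $P$ and $\bar f$ in place of $\hat P$ and $\bar y$. A gain is zero if one child has zero mass.

When $B_t$ is a box, let $g_i(C)$ be the quantity $g$ of Appendix A.3 for $h_{i,C}$ on the $i$-th side of $C\cap B_t$. Then
$$g_i(C)=\frac{\sup G}{P(C)},\tag{2}$$
where the supremum is over the thresholds for parameter $i$.

### B.2 Step 1: Accuracy of node means

**Lemma 13.** *With probability at least $1-\delta$, the following hold in all rounds and for all trees.*

*(i) For every $k\in[n]$ and every $C\in\mathcal C_k$ with $\bar P(C)\ge4ka$,*
$$\min\{P(C),\hat P(C)\}\ge\tfrac12\bar P(C),\qquad|\bar y(C)-\bar f(C)|\le5\sqrt{ka/\bar P(C)}.$$

*(ii) The average of the batch is within $2\sqrt a$ of $\bar f(B_t)$.*

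*Proof.* Condition on the past and fix $k$. Consider the sets $\{(\theta,y):\theta\in C,\ y>z\}$ with $C\in\mathcal C_k$ and $z\in\mathbb R$. On $2N$ points they induce at most $n^k(2N+1)^{2k+1}\le(3nN)^{3k}$ subsets. Apply Theorem 10 with $x^2=ka$. By the choice of $N$, the failure probability is at most $\delta/(2nQT)$. The total over $k$, trees and rounds is at most $\delta/2$.

Taking $z<0$ gives $|\hat P(C)-P(C)|\le\sqrt{ka\bar P(C)}\le\bar P(C)/2$, which is the first claim. Integrating over $z\in[0,1]$ gives $|\hat P(y1_C)-P(y1_C)|\le\sqrt{ka\bar P(C)}$. Therefore
$$|\bar y(C)-\bar l(C)|=\frac{\big|(\hat P-P)\big((y-\bar l(C))1_C\big)\big|}{\hat P(C)}\le4\sqrt{ka/\bar P(C)}.$$
Adding $\|l-f\|_\infty\le\sqrt a$ proves (i).

By Hoeffding's inequality, the batch average differs from $\bar l(B_t)$ by more than $\sqrt a$ with probability at most $2e^{-4Na}\le\delta/(2T)$. This proves (ii). □

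The rest of the proof is deterministic on this event.

**Lemma 14.** *Every split whose children $A,A'$ lie in $\mathcal C_k$ satisfies*
$$\sqrt G\le2\sqrt{\hat G}+10\sqrt{ka},\qquad\sqrt{\hat G}\le2\sqrt G+10\sqrt{ka}.$$

*Proof.* Let $p=\min\{\bar P(A),\bar P(A')\}$. If $p<4ka$, both gains are at most $4ka$. Otherwise, Lemma 13 shows that the weights $P(A)P(A')/P(C)$ and $\hat P(A)\hat P(A')/\hat P(C)$ both lie in $[p/4,p]$. It also shows that the population and empirical differences of means are within $10\sqrt{ka/p}$ of each other. Both inequalities follow. □

### B.3 Step 2: Splits are cutting planes

Let $\zeta=\sqrt\lambda/10$. Define the *core* $\Gamma=\prod_i\Gamma_i$ by setting $\Gamma_i=[0,1]$ for $i\notin S$ and, for $i\in S$,
$$\Gamma_i=\begin{cases}[\theta_i^*-\gamma_0/2,\ \theta_i^*+\gamma_0/2]\cap[0,1]&\text{in (L1)},\\[2pt](1-\zeta)\theta_i^*+\zeta\,[0,1]&\text{in (L2) and (L3)}.\end{cases}$$
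The core contains $\theta^*$ and has volume at least $w^s$.

**Lemma 15** (Cutting-plane lemma). *Suppose that $B_t$ is a box, and that both $B_t$ and the node $C$ contain $\Gamma$. Let the tree split $C$ on parameter $i$, with better child $K$ and worse child $W$. Then $i\in S$, $\bar f(K)<\bar f(W)$, and $\Gamma\subseteq K$.*

*Proof.* Let $c$ be the threshold and let $\Delta=\bar y(W)-\bar y(K)\le1$. Let $k$ be as in the significance test. By symmetry, assume that $K$ lies to the right of $c$. Let $Z$ be the slab of $W$ adjacent to the cut with $P(Z)=\frac{\gamma_0}4P(W)$. All of $C,K,W,Z$ lie in $\mathcal C_k$.

*Errors are small compared with $\Delta$.* Significance gives
$$\min\{\hat P(K),\hat P(W)\}\,\Delta^2\ge\hat G\ge k\lambda.$$
In particular $\Delta\ge\sqrt\lambda$, so $\zeta\le\Delta/10$. Lemma 13 gives $P(W)\ge\hat P(W)/2$, and hence
$$P(Z)\ge\frac{\gamma_0k\lambda}{8\Delta^2}=\frac{10^6ka}{8\Delta^2}.$$
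The same lower bound holds for $\bar P(K)$ and $\bar P(W)$. By Lemma 13, $Z$ contains a data point, and
$$|\bar y(A)-\bar f(A)|\le\Delta/50\qquad\text{for }A\in\{K,W,Z\}.\tag{3}$$
Thus $\bar f(K)<\bar f(W)$, which forces $i\in S$. Lemma 9 gives
$$\bar y(Z)\ge\bar y(K)+\Delta/2.\tag{4}$$

Write $h=h_{i,C}$. The numbers $\bar f(K)$, $\bar f(W)$ and $\bar f(Z)$ are averages of $h$ over the corresponding intervals. Suppose for a contradiction that $c\ge\min\Gamma_i$.

*Class (L1).* Let $x$ be a value of parameter $i$ in $Z\cap B_t$, and let $x'>c$. Then $x\ge c-\gamma_0/4>\theta_i^*-\gamma_0$. If $x\ge\theta_i^*$, unimodality gives $h(x)\le h(x')$. Otherwise $h(x)\le h(\theta_i^*)+\zeta\le h(x')+\zeta$. Averaging gives $\bar f(Z)\le\bar f(K)+\zeta$. By (3), $\bar y(Z)\le\bar y(K)+0.14\Delta$, which contradicts (4).

*Classes (L2) and (L3).* We first show that
$$h(\theta_i^*)-\inf h\le0.15\Delta.\tag{5}$$
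In (L2) the left side is zero.

In (L3), the choice of split is greedy. For any parameter $j$, its CART split at $C$ is either significant, with gain at most $\hat G$, or has gain below $(k+1)\lambda\le2\hat G$. By Lemma 14, every population gain at $C$ is at most $9\hat G$. Also $\hat G\le\hat P(C)\Delta^2/4$ and $P(C)\ge\hat P(C)/2$. So (2) gives $g_j(C)\le4.5\Delta^2$. By Lemma 11(b), $e_j(C)\le9\Delta$ for all $j$. Weak coupling now gives (5).

Let $x_1=\min\Gamma_i=(1-\zeta)\theta_i^*$. Convexity and $0\le h\le1$ give
$$h(x_1)\le h(\theta_i^*)+\zeta\le\inf h+\Delta/4.$$
For every $x'>c$ we have $x_1\le c<x'$, so $h(c)\le\max\{h(x_1),h(x')\}\le h(x')+\Delta/4$. Hence $h(c)\le\bar f(K)+\Delta/4$.

Here $\gamma_0=1$, so the interval of $Z$ is the image of the interval of $W$ under $x\mapsto\frac34c+\frac14x$. By convexity,
$$\bar f(Z)\le\tfrac34h(c)+\tfrac14\bar f(W)\le\tfrac34\bar f(K)+\tfrac14\bar f(W)+\tfrac3{16}\Delta.$$
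With (3), this yields
$$\bar y(Z)\le\bar y(K)+\Big(\frac14+\frac3{16}+\frac2{50}\Big)\Delta<\bar y(K)+\frac\Delta2,$$
which again contradicts (4).

In every class, therefore, $c<\min\Gamma_i$, and so $\Gamma\subseteq K$. □

**Corollary 16.** *Every $B_t$ is a box that contains $\Gamma$. The box $B_{t+1}$ is the intersection of $B_t$ with the terminal leaves of the trees of round $t$.*

*Proof.* Along the path of a tree, each better child has a smaller sample mean than its parent, and each worse child has a larger one. The terminal leaf is therefore exactly the set of minimizers of that tree. By induction over rounds and nodes, Lemma 15 shows that every terminal leaf contains $\Gamma$. When functions have a common minimizer, the minimizers of their average are exactly their common minimizers. □

### B.4 Step 3: Progress

Lemma 11(a) in class (L1), and Lemma 11(b) in the other classes, show that every node $C\supseteq\Gamma$ satisfies
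$$e_i(C)\le\frac{\varepsilon}{8\kappa s}+\frac{4\sqrt{g_i(C)}}{\gamma_1}.\tag{6}$$

**Lemma 17.** *In case (a), some $t\le T$ satisfies $\bar f(B_t)\le f^*+0.6\varepsilon$.*

*Proof.* We have $\mathrm{vol}(B_T)\ge w^s>2^{-(T-1)}$. So some $t<T$ satisfies $\mathrm{vol}(B_{t+1})\ge\mathrm{vol}(B_t)/2$. Let $C$ be the terminal leaf of any tree of round $t$. It contains $B_{t+1}$, so $P(C)\ge1/2$.

The path to $C$ uses only parameters in $S$, and $C$ has no significant split. Thus every threshold on a parameter $i\in S$ has $\hat G<s\lambda$. Lemma 14 gives $G\le9s\lambda$, and (2) gives $g_i(C)\le18s\lambda$. By (6) and the choice of $\lambda$,
$$e_i(C)\le\Big(\frac18+\frac{4\sqrt{18}}{100}\Big)\frac\varepsilon{\kappa s}\le\frac{0.3\,\varepsilon}{\kappa s}.$$
Definition 3 gives $\bar f(C)-f^*\le0.3\varepsilon$. The function $f-f^*$ is nonnegative, and $B_{t+1}$ fills at least half of $C\cap B_t$. Hence $\bar f(B_{t+1})-f^*\le0.6\varepsilon$. □

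**Lemma 18.** *In case (b), $\bar f(B_T)\le f^*+\varepsilon/2$.*

*Proof.* Write $f=\sum_{i\in S}f_i(\theta_i)$. Every main effect of parameter $i$ equals $f_i$ plus a constant, and $\bar f(B_t)-f^*=\sum_{i\in S}e_i(B_t)$. Fix $i\in S$, and let $J_t$ be the $i$-th side of $B_t$. It suffices to show that $e_i(B_T)\le\varepsilon/(2s)$.

*The sequence $e_i(B_t)$ is non-increasing.* By Lemma 15, every split on parameter $i$ lowers the mean of $f_i$ over the node's interval. So on the part of $J_t$ kept by any one tree, the mean of $f_i$ is at most its mean on $J_t$. Repeated use of Lemma 12 gives the same for their intersection $J_{t+1}$.

*A bad round contracts the variance.* Call round $t$ *bad* if $e_i(B_t)>\varepsilon/(2s)$. In a bad round, let $g=g_i(B_t)$. Then (6) gives
$$e_i(B_t)\le\frac{6\sqrt g}{\gamma_1},\qquad\text{and so}\qquad\sqrt g\ge\frac{\gamma_1\varepsilon}{12s}\ge8\sqrt\lambda.$$
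By Lemma 11(c), the variance $v_t$ of $f_i$ on $J_t$ satisfies
$$g\le v_t\le\Lambda g,\qquad\Lambda=37\gamma_1^{-2}+2\log(1/\lambda).$$

Consider the tree assigned to parameter $i$. By Lemma 14, its CART split on $i$ at the root has $\sqrt{\hat G}\ge(\sqrt g-10\sqrt a)/2\ge\sqrt\lambda$. The split is significant and is performed. A second use of Lemma 14 shows that its population gain satisfies
$$\sqrt G\ge\sqrt g/4-7.5\sqrt a\ge\sqrt g/5.$$

For an interval $J$, let $V(J)=\min_b\int_J(f_i-b)^2$. This quantity is monotone under inclusion, and $V(J_t)=|J_t|v_t$. The values of $V$ on the two sides of the root split add up to $V(J_t)-|J_t|G$. The interval $J_{t+1}$ lies in one of these sides. Therefore
$$V(J_{t+1})\le\Big(1-\frac1{25\Lambda}\Big)V(J_t).$$

If round $T$ were bad, all earlier rounds would be bad too. We would then have
$$w\lambda\le V(J_T)\le e^{-(T-1)/(25\Lambda)},$$
which contradicts the choice of $T$. □

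### B.5 Step 4: Selecting the output

*Proof of Theorem 5.* By Lemma 13(ii), $\bar f(B_{\hat t})\le\min_{t\le T}\bar f(B_t)+4\sqrt a$. Passing from $f$ to $l$ changes the excess loss by at most $2\sqrt a$. Lemmas 17 and 18 now give
$$\bar l(B_{\hat t})-\inf l\le0.6\varepsilon+6\sqrt a\le\varepsilon.$$
The number of runs is $2NT$, where $N=\tilde O(1/(\gamma_0\lambda))$. In case (a), $T=\tilde O(s)$. In case (b), $T=\tilde O(\gamma_1^{-2})$. Substituting $\lambda$ gives the stated bounds. □

## C Remaining Proofs

### C.1 Proof of Proposition 4

(1) For sums, Definition 3 holds with equality. For products, the case $f(\theta)=0$ is trivial. Otherwise put $r_i=f_i(\theta_i^*)/f_i(\theta_i)\in[0,1]$. Then
$$f(\theta)-f^*=f(\theta)\Big(1-\prod_ir_i\Big)\le f(\theta)\sum_i(1-r_i)=\sum_i\big(f(\theta)-f(\theta^{i\leftarrow\theta_i^*})\big).$$
Average over $C$.

(2) Draw $\theta$ uniformly from $C$. Contract its relevant coordinates toward $\theta^*$ by the factor $1-\frac1{2s}$, one at a time. By convexity, the expected total decrease of $f$ is at least $(\bar f(C)-f^*)/(2s)$.

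Just before step $i$, the current point $\theta'$ is uniform on a sub-box with at least half the volume of $C$. The decrease at that step is at most the nonnegative quantity $f(\theta')-f(\theta'^{\,i\leftarrow\theta_i^*})$. Its expectation is therefore at most $2e_i(C)$. Summing over $i$ gives $\kappa=4s$.

(3) Take $\theta_i^*$ to be the midpoint of the $i$-th interval. Moving a parameter toward it cannot decrease $j$. If $\theta$ is not optimal, correcting its first wrong parameter gains at least $1/s$, while $f(\theta)-f^*\le1$.

(4) Put $x_i=\sqrt{A_{ii}}(\theta_i-\theta_i^*)$. Then $f-f^*=\|x\|^2+x^\top Ox$, where $O$ is symmetric, has zero diagonal, and has absolute row sums at most $1/10$. On a box $C$, let $b=\mathbb Ex$. The $i$-th main effect is $x_i^2+2x_i(Ob)_i$ plus a constant. Hence
$$h_{i,C}(\theta_i^*)-\inf h_{i,C}\le(Ob)_i^2\le\frac{\|b\|_\infty^2}{100},\qquad e_i(C)=\mathbb Ex_i^2+2b_i(Ob)_i.$$
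An index $j$ with $|b_j|=\|b\|_\infty$ has $e_j(C)\ge0.8\|b\|_\infty^2$, which proves weak coupling.

Finally, $|b^\top Ob|\le0.1\,\mathbb E\|x\|^2$. So $\bar f(C)-f^*\le1.1\,\mathbb E\|x\|^2$ and $\sum_ie_i(C)\ge0.8\,\mathbb E\|x\|^2$, which gives $\kappa=2$. □

### C.2 Expected improvement

*Proof of Corollary 7.* A single tree has no between-tree variance, so its predictive variance is the constant lower bound. EI is therefore maximized where the prediction is smallest. It suffices to show, by induction on $t$ and on the event of Lemma 13, that the terminal leaf after round $t$ has the strictly smallest prediction.

This leaf beats the other leaves of round $t$, as in Corollary 16. Its prediction is at most the mean of the bag, which is at most $\bar f(B_t)+5\sqrt a$.

Now let $W$ be a worse child from an earlier round, with sibling $K$. By (3), $W$ predicts
$$\bar y(K)+\Delta\ge\bar f(K)+0.98\sqrt\lambda.$$
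The box $B_t$ is obtained from $K$ by successive splits, each of which lowers $\bar f$ by Lemma 15. So $\bar f(B_t)\le\bar f(K)$. Since $5\sqrt a<0.98\sqrt\lambda$, the terminal leaf beats $W$. □

**Positive temperature.** On the event of Lemma 13, the forest's mean outside $B_t$ exceeds its minimum by at least $\sqrt\lambda/(QT)$. At constant variance $\sigma^2$, the derivative of EI with respect to the mean is at most $-\Phi(-1/\sigma)$, where $\Phi$ is the standard normal distribution function. The density proportional to $\exp(\mathsf{EI}/\tau)$ is thus within total variation distance
$$w^{-s}\exp\!\Big(-\frac{\Phi(-1/\sigma)\sqrt\lambda}{QT\tau}\Big)$$
of $\mathrm{Unif}(B_t)$. For fixed $\sigma$, an inverse-polynomial $\tau$ makes this at most $\delta/(2NT+1)$. Exact sampling at that temperature can then be coupled with Algorithm 1 at an additional failure probability of $\delta$.

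### C.3 Proof of Theorem 8

(a) For $b\in\{-1,1\}^s$, let a run return a Bernoulli variable with mean
$$l_b(\theta)=\frac12+\frac{4\varepsilon}s\sum_{i\le s}b_i(2\theta_i-1)\in\Big[\frac14,\frac34\Big].$$
Flipping $b_i$ changes this mean by at most $8\varepsilon/s$. The KL divergence per run is therefore at most $\frac{16}3(8\varepsilon/s)^2$, and over all runs it is at most $1/2$. By Pinsker's inequality, the two output distributions are within total variation distance $1/2$.

The optimal value of $\theta_i$ is $0$ under one sign and $1$ under the other. So $\mathbb E|\tilde\theta_i-\theta_i^*|\ge1/4$ on average over $b$. The excess loss equals $\frac{8\varepsilon}s\sum_{i\le s}|\tilde\theta_i-\theta_i^*|$, whose average is at least $2\varepsilon$.

(b) Condition on the past and on the cell that contains a proposal. The proposal is uniform on this cell, which restricts at most $Qd\le s/4$ parameters. So $r\ge3s/4$ of the first $s$ coordinates are independent and uniform on $[0,1]$. By Hoeffding's inequality, their sum is at most $s/4$ with probability at most
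$$\exp\big(-2(r/2-s/4)^2/r\big)\le e^{-s/32}.$$
A union bound over the $M$ proposals completes the proof. □
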